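# Minimax-optimal weighted parallel SGD for distributed unbalanced-workload training systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the weighted parallel SGD (WP-SGD) of Cheng, Li and Zhang, $k$ nodes train independently on $n_1\ge\dots\ge n_k$ samples, and their models are combined once. Its guarantee is never better than order $(\log n_1)/n_1$, however many nodes are added. We determine the best possible guarantee in this setting, for every list of workloads and every order of smoothness $s\ge1$ of the gradient. With the problem parameters fixed, it is
$$\min_{1\le m\le k}\Big(\frac1{n_1+\dots+n_m}+\frac1{n_m^{s}}\Big).$$
The upper bound is attained by a signed weighted average of ordinary mini-batch SGD runs. The lower bound holds for every one-round stochastic gradient algorithm once the dimension is logarithmic in the total workload $N$. The bounds match in all parameters, with no logarithmic gap. In particular, one round attains the centralized rate on $o(N^{1-1/s})$ nodes, however the samples are divided, and this exponent is optimal.

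## 1. Introduction

Training a regularized model means solving the stochastic optimization problem
$$\min_{w\in\mathbb R^d}c(w)=E_{z\sim D}[c_z(w)],\qquad c_z(w)=\frac\lambda2\|w\|^2+\ell_z(w),\tag{1}$$
where each loss $\ell_z$ is convex and $G$-Lipschitz. Stochastic gradient descent (SGD) with batch size $b$ starts from $w_0=0$ and iterates
$$w_t=w_{t-1}-\frac{\eta_t}{b}\sum_{j=1}^b\nabla c_{z_{t,j}}(w_{t-1}),\tag{2}$$
with independent samples $z_{t,j}\sim D$. A finite dataset is covered by sampling with replacement.

On a heterogeneous cluster, the nodes process different numbers of samples $n_1\ge\dots\ge n_k\ge1$ in the same time. We treat these workloads as fixed and write $N_m=n_1+\dots+n_m$ and $N=N_k$.

WP-SGD [1], which extends SimuParallel SGD [2], uses a constant step $\eta$. It gives node $i$ the weight $(1-\eta\lambda)^{n_1-n_i}/S$, where $S$ normalizes the weights. Theorem 4 of [1], with its last term estimated by Theorem 2 of that paper, bounds the expected error by
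$$\left(\frac{G}{\lambda S}\Big((k+\sqrt k)(1-\eta\lambda)^{n_1}+2\sqrt{k\eta\lambda}\Big)\sqrt{2\|\nabla c\|_{\rm Lip}}+\sqrt{2\eta G^2}\right)^2.\tag{3}$$
This does not tend to zero as $k$ grows, because averaging does not remove the bias of the local models.

We propose extrapolated weighted parallel SGD (EWP-SGD), given as Algorithm 1. Each node cancels its bias by combining runs with different batch sizes. The server then weights the nodes by workload, down to a cutoff.

> **Algorithm 1: EWP-SGD**
>
> **Input:** $\lambda$, the smoothness parameters $s,\nu\ge1$ of Definition 2, and an integer $a\ge\max(3,s)$.
>
> 1. Set $q=\max(1,\lceil s\rceil-1)$. For $0\le j<q$, set $b_j=a^j$ and $\gamma_j=\prod_{l\ne j}\frac{b_j}{b_j-b_l}$.
> 2. Set $B=\sum_jb_j$, $n_0=aB\lceil2a\nu\rceil$ and $\eta_t=\frac a{\lambda(t+a)}$.
> 3. On every node $i$ in parallel, with $T=\lfloor n_i/B\rfloor$:
>    - For each $j$, run $T$ steps of (2) with batch size $b_j$ on fresh samples.
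>    - Let $\bar w_{i,j}$ be the mean of that run's iterates over $\lfloor T/a\rfloor\le t\le T$.
>    - Send $Y_i=\sum_j\gamma_j\bar w_{i,j}$ and $\bar w_{i,0}$.
> 4. Choose $m$ minimizing $1/N_m+\nu^{s-1}/n_m^s$.
> 5. If $s>1$ and $n_m\ge n_0$, return $v_m=\sum_{i\le m}\frac{n_i}{N_m}Y_i$. Otherwise return $\bar w_{1,0}$.

Define
$$\Phi=\min\left\{\frac1{n_1},\ \min_{1\le m\le k}\Big(\frac1{N_m}+\frac{\nu^{s-1}}{n_m^s}\Big)\right\}.\tag{4}$$

**Main theorem** (Theorems 2 and 3). *Let $s,\nu\ge1$ and $d\ge\log_2N+5$. For every list of workloads,*
$$\inf_{\text{one-round algorithms}}\ \sup_{\mathcal P_s(\lambda,G,\nu)}\big(E[c(v)]-\min c\big)\ \asymp\ \frac{G^2}\lambda\,\Phi,$$
*where $v$ is the output and the implied constants depend only on $s$. EWP-SGD with $a=\max(3,\lceil s\rceil)$ attains the upper bound in every dimension.*

The case $s=1$ is the Lipschitz-gradient hypothesis of [1], and $s=2$ corresponds to a Lipschitz Hessian.

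Our contributions are the following.

1. We replace (3) by a dimension-free bound that exploits every order of smoothness. For $s>1$, its leading constant can be made arbitrarily close to that of centralized empirical risk minimization.
2. We prove a matching lower bound that allows arbitrary local algorithms, messages and aggregation rules.
3. We identify which nodes are useful. For $s=1$, the whole cluster is no better in the worst case than its fastest node, up to a constant. Extra smoothness is therefore necessary for a speedup, and (4) says how much speedup it gives.

Section II reviews earlier work. Section III states the bounds, Section IV draws consequences, and Section V works through examples. Proofs are in the Appendix.

## 2. Related work

Parallel SGD algorithms either communicate during training or combine their models once at the end.

For the first kind, Tyurin and Richtárik [3] found optimal time complexities with workers of different speeds. Pasechnyuk-Vilensky and Takáč [4] treat unequal local horizons over many rounds. Their weights minimize a one-round upper bound and also have a threshold form.

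For the second kind, the closest work is by Zhang, Duchi and Wainwright [5]. With equal workloads $n$, they obtain mean squared error $O(N^{-1}+n^{-3/2})$ by averaging SGD runs and $O(N^{-1}+n^{-2})$ by averaging empirical minimizers. With one more derivative, a subsampling correction gives $O(N^{-1}+n^{-3})$, with a dimension-dependent constant. This allows $N^{2/3}$ nodes. Their assumptions are local and use finitely many moments, whereas ours are global.

For Lipschitz Hessians, Yuan and Ma [6] obtain $N^{-1}+n^{-2}$ with SGD, up to logarithms. Spiridonoff et al. [7] prove an asymptotic speedup under weaker smoothness. Godichon-Baggioni and Saadane [8] use weights proportional to unequal workloads and reach the rate $1/N$ on at most $o(\sqrt N)$ nodes. Tepavčević et al. [9] show that such weights can be worse than using one large node alone. Their conclusions concern specific averaging rules.

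Lower bounds are known for plain averaging [5, 10] and for messages of limited length [11]. Woodworth et al. [12] determine the rate for smooth convex problems with equal workloads, up to logarithms, and our conclusion for $s=1$ is in the spirit of theirs. For Lipschitz Hessians they give a lower bound for zero-respecting algorithms and leave a gap. We know of no earlier matching bounds for one round with general $s$ and general workloads.

Several of our tools are established ideas:

- The coefficients $\gamma_j$ are those of the generalized jackknife [13, 14]. Bias of order $n^{-s/2}$ is familiar from the estimation of smooth functionals [15].
- Richardson–Romberg extrapolation has been applied to stochastic approximation [16], to SGD step sizes [17, 18], and at every order to linear recursions [19]. Here we extrapolate in the batch size and keep the steps fixed.
- Perturbation expansions of stochastic recursions appear in [20], and iterate averaging in [21].
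- The last step of our lower bound is Assouad's method [22].

## 3. Proof and analysis

### 3.1 Notation and definitions

Vectors carry the Euclidean norm and multilinear maps the operator norm.

**Definition 1** (Hölder seminorm). For $\alpha>0$ and $l=\lceil\alpha\rceil-1$, let
$$[f]_\alpha=\sup_{w\ne w'}\frac{\|\partial^lf(w)-\partial^lf(w')\|}{\|w-w'\|^{\alpha-l}}.$$
The Taylor polynomial of degree $l$ at $w$ approximates $f(w+x)$ within $[f]_\alpha\|x\|^\alpha$.

**Definition 2** (problem class). Let $s,\nu\ge1$, $\rho=G/(\lambda\sqrt\nu)$ and $\ell=E\ell_z$. Problem (1) belongs to $\mathcal P_s(\lambda,G,\nu)$ if:

1. Every $\ell_z$ is convex and differentiable, with $\|\nabla\ell_z\|\le G$.
2. $[\nabla\ell]_1\le\lambda\nu$.
3. When $s>1$, for $\alpha=s$ and every integer $2\le\alpha<s$,
$$[\nabla\ell]_\alpha\le\lambda\rho^{1-\alpha},\qquad[\nabla\ell_z]_{\alpha-1}\le G\rho^{1-\alpha}\quad\text{for all }z.$$

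If these seminorms are bounded, conditions 2 and 3 hold for all large $\nu$. Informally, $c$ is nearly quadratic at distances below $\rho$, and SGD needs about $\nu$ samples to come that close to the minimizer.

**Definition 3** (one-round algorithm). Node $i$ adaptively chooses $n_i$ points. At each point $w$ it receives $\nabla c_z(w)$ for a fresh sample $z$. The nodes may share a random seed and know all parameters and workloads, but they do not see one another's answers. The output is any function of the seed and all the answers.

| Notation | Definition |
|---|---|
| $w^*$, $c^*$ | minimizer and minimum of $c$ |
| $H$, $\Sigma$ | $\nabla^2c(w^*)$ and the covariance of $\nabla\ell_z(w^*)$ |
| $\lVert x\rVert_H^2$ | $\langle x,Hx\rangle$ |
| $\lvert X\rvert_p$ | $(E\lVert X\rVert^p)^{1/p}$ |
| $e_t$ | $w_t-w^*$ |
| $\xi_t(w)$ | mean of $\nabla\ell_z(w)-\nabla\ell(w)$ over batch $t$ |
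| $T_0$, $L$ | $\lfloor T/a\rfloor$ and $T-T_0+1$ |
| $\bar y$ | $L^{-1}\sum_{t=T_0}^Ty_t$ |
| $t_1$, $h_t$ | $\lceil2a\nu\rceil$ and $\sqrt{\nu/t}$ |
| $C$ | a constant depending only on $s$, $a$ and the moment order $p$ |

Rescaling $w$ and $c$ changes $\lambda$ and $G$ freely. It preserves $s$, $\nu$ and the error measured in units of $G^2/\lambda$. **Lemmas 2–6 use the units $\lambda=\rho=1$, so that $G^2=\nu$.** The theorems are stated in the original units.

### 3.2 Introduction to the tools from SGD theory

We use two known results. The first is Burkholder's inequality in Hilbert space [23], combined with Minkowski's inequality.

**Lemma 1.** *For martingale differences $\Delta_t$ in a Hilbert space and $p\ge2$,*
$$\Big|\sum_t\Delta_t\Big|_p^2\le(p-1)^2\sum_t|\Delta_t|_p^2.$$

The second is a version of the bounds of Rakhlin, Shamir and Sridharan [24]. We include a proof for our step sizes.

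**Lemma 2.** *For every batch size and every $p\ge2$,*
$$|e_t|_p\le \frac{CG}{\sqrt{t+1}},\qquad E[c(\bar w)]-c^*\le\frac{CG^2}{T+1}.$$

### 3.3 Analysis of EWP-SGD

The analysis has two parts. The coefficients $\gamma_j$ remove all bias below order $s$, and they barely increase the variance. In Lemmas 3–6 we assume $s>1$, so that $q<s\le q+1$.

Lemma 3 controls every linear recursion that we need.

**Lemma 3.** *Let $1\le\alpha\le s$ and $p\ge2$. Suppose that for $t>t_1$,*
$$y_t=(I-\eta_tH)y_{t-1}+\eta_t(f_t+\Delta_t),$$
*where the $\Delta_t$ are martingale differences, $|y_{t_1}|_p\le K$, $|f_t|_p\le Kh_t^\alpha$ and $|\Delta_t|_p\le KGh_t^{\alpha-1}$. Then $|y_t|_p\le CKh_t^\alpha$ for $t\ge t_1$. If $T_0\ge t_1$, then also $|H\bar y|_p\le CKh_T^\alpha$.*

Put $A_l=\partial^l\nabla c(w^*)/l!$ and $X_{l,t}=\partial^l\xi_t(w^*)/l!$. For $1\le r\le q$, define $u^{(r)}_{t_1}=0$ and, for $t>t_1$,
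$$\begin{aligned}u_t^{(r)}=(I-\eta_tH)u^{(r)}_{t-1}&-\eta_t\sum_{l=2}^r\ \sum_{r_1+\dots+r_l=r}A_l[u_{t-1}^{(r_1)},\dots,u_{t-1}^{(r_l)}]\\&-\eta_t\sum_{l=0}^{r-1}\ \sum_{r_1+\dots+r_l=r-1}X_{l,t}[u_{t-1}^{(r_1)},\dots,u_{t-1}^{(r_l)}].\end{aligned}\tag{5}$$
All $r_i$ are positive, and the term $l=0$ occurs only for $r=1$. Thus $u_t^{(1)}=(I-\eta_tH)u_{t-1}^{(1)}-\eta_tX_{0,t}$.

**Lemma 4.** *Let $1\le r\le q$, $\alpha=\min(r+1,s)$ and $y_t^{(r)}=e_t-u_t^{(1)}-\dots-u_t^{(r)}$. For $p\ge2$ and $t,T_0\ge t_1$,*
$$|u_t^{(r)}|_p\le Ch_t^r,\qquad|y_t^{(r)}|_p\le Ch_t^\alpha,\qquad|H\bar y^{(r)}|_p\le Ch_T^\alpha.$$

The terms of this expansion depend on the batch size in a simple way.

**Lemma 5.** *For $1\le r\le q$, the vector $Eu_t^{(r)}$ is a polynomial in $1/b$ of degree at most $r-1$, with no constant term. Consequently, if $n_i\ge n_0$,*
$$\|H(EY_i-w^*)\|\le C(\nu/n_i)^{s/2}.$$

For the variance, let $U_i=\sum_j\gamma_j\bar u^{(1)}_{i,j}$, where the subscripts identify the node and the run.

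**Lemma 6.** *If $n_i\ge n_0$, then $EU_i=0$ and*
$$E\|U_i\|_H^2\le\Big(\frac a{a-2}\Big)^6\frac{\operatorname{tr}(H^{-1}\Sigma)}{n_i}.$$

Together these lemmas give the bounds for EWP-SGD.

**Theorem 1.** *Let $s>1$ and $s'=\min(s,2)$. For every problem in $\mathcal P_s(\lambda,G,\nu)$ and every $m$ with $n_m\ge n_0$,*
$$E[c(v_m)]-c^*\le\Big(\frac a{a-2}\Big)^6\frac{\operatorname{tr}(H^{-1}\Sigma)}{2N_m}+\frac{CG^2}\lambda\left[\frac1{N_m}\Big(\frac\nu{n_m}\Big)^{(s'-1)/2}+\frac{\nu^{s-1}}{n_m^s}\right].$$

**Theorem 2.** *For every $s\ge1$, every problem in $\mathcal P_s(\lambda,G,\nu)$ and all workloads, the output $v$ of EWP-SGD satisfies*
$$E[c(v)]-c^*\le C\,\frac{G^2}{\lambda}\,\Phi.$$

### 3.4 Analysis of arbitrary one-round algorithms

For the lower bound, we hide a perturbation in a small ball around the minimizer. Slow nodes cannot find the ball. Fast nodes may find it, but together they have too few samples to measure the perturbation.

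In this subsection the units are $\lambda=G=1$. Let $M\ge1$, and let $\epsilon\le1/100$ be a sufficiently small positive constant depending only on $s$. Fix a smooth function $\psi$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. Define
$$\chi(w)=\sqrt{1+\|w\|^2},\qquad F(w)=w+\epsilon\nabla\chi(w),\qquad\phi_\sigma(x)=\langle\sigma,x\rangle\psi(\|x\|^2),$$
$$R=\epsilon/\sqrt M,\qquad\delta=\epsilon^2R\min(1,R/\rho)^{s-1}.$$
The map $F$ is the gradient of a function whose Hessian lies between $I$ and $2I$. It is therefore a bijection, and
$$\|w-w'\|\le\|F(w)-F(w')\|\le2\|w-w'\|.\tag{6}$$
For $\theta\in\mathbb R^d$ and $\sigma\in\{\pm d^{-1/2}\}^d$, put $x_\theta=F^{-1}(\theta)$ and
$$\ell_z(w)=\epsilon\chi(w)-\delta R\,\phi_\sigma\Big(\frac{w-x_\theta}R\Big)-\langle z,w\rangle,\qquad z=\theta+\zeta.\tag{7}$$

**Lemma 7.** *Suppose $\|\theta\|\le1/4$, $\|\zeta\|\le1/4$ and $E\zeta=0$. Then (7) defines a problem in $\mathcal P_s(1,1,\nu)$, and $F(w^*)=\theta+\delta\sigma$.*

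**Lemma 8.** *Let $n\le M$, and let $\theta,\zeta_1,\dots,\zeta_n$ be independent with law $\mathcal N(0,I/(64d))$. If $w$ is a function of $\theta+\zeta_1,\dots,\theta+\zeta_n$ and an independent seed, then $P(\|w-x_\theta\|\le R)\le2^{-d}$.*

**Theorem 3.** *For each $s\ge1$ there is $\kappa_s>0$ with the following property. For all $\lambda,G>0$, $\nu\ge1$, all workloads, all $d\ge\log_2N+5$ and every one-round algorithm, some problem in $\mathcal P_s(\lambda,G,\nu)$ has*
$$E[c(v)]-c^*\ge\kappa_s\frac{G^2}\lambda\Phi.$$

## 4. Consequences for parallel SGD in heterogeneous environments

We first compare Theorem 2 with the bound for WP-SGD.

**Deduction 1.** *For all workloads and all $0<\eta<1/\lambda$, the bound (3) is at least $G^2\log n_1/(4\lambda n_1)$.*

Theorem 2 therefore gains a logarithm under the hypotheses of [1], and Theorem 3 shows that no more is possible over $\mathcal P_1$. For $s>1$, the further gain can be as large as order $(n_1/\nu)^{s-1}$.

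The next deduction gives the number of nodes that one round can support.

**Deduction 2.** *Fix $s>1$, $a$ and a problem in $\mathcal P_s(\lambda,G,\nu)$. If $N\to\infty$ and $k=o(N^{1-1/s})$, then for any division of the samples, EWP-SGD satisfies*
$$\limsup N\big(E[c(v)]-c^*\big)\le\Big(\frac a{a-2}\Big)^6\frac{\operatorname{tr}(H^{-1}\Sigma)}2.$$
*Conversely, if the workloads are equal, $k/N^{1-1/s}\to\infty$ and $d\ge\log_2N+5$, then no one-round algorithm has worst-case error $O(1/N)$.*

Here $\operatorname{tr}(H^{-1}\Sigma)/2$ is the classical asymptotic constant of the empirical minimizer computed from all $N$ samples.

With equal workloads, the lower bound also covers methods that pass over their local data many times.

**Deduction 3.** *Let the workloads be equal. Allow each node to evaluate its own sample losses and their derivatives at any points, with at most $Q\ge N$ evaluations in the whole cluster. Theorem 3 still holds if $d\ge\log_2Q+5$.*

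## 5. Worked examples

These examples are calculations from the theorems. We report no experiments.

### 5.1 Logistic regression

Let $\ell_z(w)=\log(1+\exp(-y\langle w,x\rangle))$ with $\|x\|\le1$, $y=\pm1$ and $\lambda\le1$. Fix $s\ge2$. All the seminorms in Definition 2 are at most some $K_s\ge1$, so the problem lies in $\mathcal P_s(\lambda,1,K_s^2/\lambda^4)$.

Since $s$ is arbitrary, Deduction 2 applies to $k\le N^{1-\varepsilon}$ nodes for any fixed $\varepsilon>0$. It uses one pass over the data and one round of communication.

### 5.2 A cluster with many slow nodes

Fix $\lambda,G,\nu$ and let $n_i=\lceil n/\sqrt i\rceil$ for $1\le i\le n^2$. Then $N_m\asymp n\sqrt m$. The two terms in (4) balance at $m\asymp n^{2(s-1)/(s+1)}$, so the optimal error has order $n^{-2s/(s+1)}$. The bound (3) has order at least $n^{-1}\log n$.

## 6. Conclusion

Formula (4) gives the optimal error of one-round parallel SGD for every list of workloads. It is attained by extrapolating in the batch size, weighting nodes by workload, and dropping those below a cutoff.

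The constants grow with $s$ and $a$, and the algorithm takes $s$ and $\nu$ as inputs. The lower bound concerns general convex losses accessed as black boxes, so it does not exclude gains in small dimension or for a known loss $L(x,y,w\cdot x)$. We leave open the optimal rate for several rounds, and the rate for unequal workloads when samples may be reused.

## Appendix

Through the proof of Theorem 2, the units are $\lambda=\rho=1$. For the analysis, each run is continued past step $T$ with further independent samples. We have
$$\frac1{\eta_{t+1}}-\frac1{\eta_t}=\frac1a,\qquad T_0+1\ge\frac{T+1}a,\qquad L\ge\frac{a-1}a(T+1),$$
and
$$\pi_{\tau,t}:=\prod_{j=\tau+1}^t(1-\eta_j)=\prod_{l=1}^a\frac{\tau+l}{t+l}\le C\Big(\frac{\tau+1}{t+1}\Big)^a.$$
Hence, for $0\le\alpha\le a$,
$$\sum_{\tau=1}^t\pi_{\tau,t}\eta_\tau\tau^{-\alpha/2}\le Ct^{-\alpha/2},\qquad\sum_{\tau=1}^t\pi_{\tau,t}^2\eta_\tau^2\tau^{1-\alpha}\le Ct^{-\alpha}.\tag{8}$$

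### Proof of Lemma 2

Each $w_t$ is a convex combination of $w_{t-1}$ and a vector of norm at most $G$, so $\|w_t\|\le G$. Also $\|w^*\|=\|\nabla\ell(w^*)\|\le G$. The stochastic gradients and the noise $\xi_t$ have norm at most $2G$. Therefore
$$\|e_t\|^2\le\|e_{t-1}\|^2-2\eta_t\langle e_{t-1},\nabla c(w_{t-1})+\xi_t(w_{t-1})\rangle+4\eta_t^2G^2.\tag{9}$$
Strong convexity gives $\langle e_{t-1},\nabla c(w_{t-1})\rangle\ge\|e_{t-1}\|^2$. Using $1-2\eta_t\le1-\eta_t$ and iterating,
$$\|e_t\|^2\le\pi_{0,t}G^2+\sum_{\tau=1}^t\pi_{\tau,t}\big(4\eta_\tau^2G^2-2\eta_\tau\langle e_{\tau-1},\xi_\tau(w_{\tau-1})\rangle\big).$$

Fix any finite horizon, and let $K$ be the maximum of $(t+1)|e_t|_{2p}^2/G^2$ up to that horizon. The inner products are martingale differences with squared $L^p$ norm at most $4G^4K/\tau$. Lemma 1 and (8) with $\alpha=2$ give $K\le C(1+\sqrt K)$. Thus $K\le C$, which proves the first claim.

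Put $E_t=E\|e_t\|^2$. Taking expectations in (9) and using convexity,
$$E[c(w_t)]-c^*\le\frac{E_t-E_{t+1}}{2\eta_{t+1}}+2\eta_{t+1}G^2.$$
The sum over $T_0\le t\le T$ is at most
$$\frac{E_{T_0}}{2\eta_{T_0+1}}+\sum_{t=T_0}^T\Big(\frac{E_t}{2a}+2\eta_{t+1}G^2\Big)\le CG^2.$$
Divide by $L$ and apply Jensen's inequality. ∎

### Proof of Lemma 3

We have $I\preceq H\preceq(1+\nu)I$, and $\eta_t\le1/(2\nu)$ for $t>t_1$. Hence $0\preceq I-\eta_tH\preceq(1-\eta_t)I$. Solving the recursion and applying Lemma 1,
$$|y_t|_p\le\pi_{t_1,t}K+\sum_{\tau=t_1+1}^t\pi_{\tau,t}\eta_\tau|f_\tau|_p+C\Big(\sum_{\tau=t_1+1}^t\pi_{\tau,t}^2\eta_\tau^2|\Delta_\tau|_p^2\Big)^{1/2}.$$
Since $t_1\le3a\nu$, we have $\pi_{t_1,t}\le C(t_1/t)^{\alpha/2}\le Ch_t^\alpha$. Since $Gh_\tau^{\alpha-1}=\sqrt\tau\,h_\tau^\alpha$, the other two terms are at most $CKh_t^\alpha$ by (8).

Next, sum the identity $Hy_{t-1}=(y_{t-1}-y_t)/\eta_t+f_t+\Delta_t$ over $T_0<t\le T+1$:
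$$LH\bar y=\frac{y_{T_0}}{\eta_{T_0+1}}-\frac{y_{T+1}}{\eta_{T+1}}+\frac1a\sum_{t=T_0+1}^Ty_t+\sum_{t=T_0+1}^{T+1}(f_t+\Delta_t).$$
Throughout this range $h_t\le Ch_T$. By the first claim and Lemma 1, each term on the right has $L^p$ norm at most $CKTh_T^\alpha$. Divide by $L$. ∎

### Proof of Lemma 4

Definition 2 gives $\|A_l\|\le1$ for $2\le l\le q$, and $\|X_{l,t}\|\le2G$ for $0\le l<q$. The bounds on the sample derivatives justify differentiating under the expectation, so $EX_{l,t}=0$. Moreover, $X_{l,t}$ is independent of the earlier batches. For $t>t_1$ we have $h_{t-1}\le\min(1,\sqrt2h_t)$.

We prove the first bound by induction on $r$, for all $p$ at once. By Hölder's inequality, the first double sum in (5) has $L^p$ norm at most $Ch_t^r$. The second is a martingale difference with norm at most $CGh_t^{r-1}$. Lemma 3 with exponent $r$ gives $|u_t^{(r)}|_p\le Ch_t^r$.

For the remainder, we again use induction on $r$. Put $y^{(0)}_t=e_t$, so that $|y_t^{(0)}|_p\le Ch_t$ by Lemma 2. Taylor's formula gives
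$$\nabla c(w^*+x)=Hx+\sum_{l=2}^rA_l[x,\dots,x]+\mathcal R(x),\qquad\|\mathcal R(x)\|\le\|x\|^\alpha,$$
$$\xi_t(w^*+x)=\sum_{l=0}^{r-1}X_{l,t}[x,\dots,x]+\mathcal R_t(x),\qquad\|\mathcal R_t(x)\|\le2G\|x\|^{\alpha-1}.$$
Substitute
$$x=e_{t-1}=u^{(1)}_{t-1}+\dots+u^{(r-1)}_{t-1}+y^{(r-1)}_{t-1}$$
and expand. Assign order $j$ to $u^{(j)}$ and order $r$ to $y^{(r-1)}$. By induction and Hölder's inequality, a product of norms of total order $j$ has $L^p$ norm at most $Ch_t^j$.

The $A$-terms of order at most $r$ and the $X$-terms of order at most $r-1$ do not contain $y^{(r-1)}$. They are exactly the terms in the recursions (5) for $u^{(1)},\dots,u^{(r)}$. Subtracting those recursions from (2) leaves
$$y_t^{(r)}=(I-\eta_tH)y_{t-1}^{(r)}+\eta_t(f_t+\Delta_t).$$

Here $-f_t$ consists of $\mathcal R(e_{t-1})$ and $A$-terms of order at least $r+1$, so $|f_t|_p\le Ch_t^\alpha$. Likewise, $-\Delta_t$ consists of $\mathcal R_t(e_{t-1})$ and $X$-terms of order at least $r$, so $|\Delta_t|_p\le CGh_t^{\alpha-1}$. It is a martingale difference, because $\xi_t(w_{t-1})$ and every subtracted $X$-term have conditional mean zero.

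Finally, $|y_{t_1}^{(r)}|_p=|e_{t_1}|_p\le C$. Lemma 3 gives both remaining bounds. ∎

### Proof of Lemma 5

By induction in (5), $u_t^{(r)}$ is a finite sum of expressions
$$\Lambda(X_{l_1,\tau_1},\dots,X_{l_r,\tau_r}),$$
where $\Lambda$ is a deterministic $r$-linear map. Neither the maps nor the indices depend on $b$.

Each $X_{l,\tau}$ is an average of $b$ centered terms, the $j$th depending only on $z_{\tau,j}$. Expanding the averages gives $b^{-r}$ times a sum over $(j_1,\dots,j_r)\in\{1,\dots,b\}^r$.

The sequences $(z_{\tau,j})_{\tau\ge1}$ are independent and identically distributed across $j$. The expectation of a summand therefore depends only on the partition of $\{1,\dots,r\}$ that records which $j_i$ coincide. If all $j_i$ are distinct, the factors are independent and centered, and the expectation is zero. A partition with $g$ blocks, where $1\le g\le r-1$, has coefficient
$$b^{-r}\,b(b-1)\cdots(b-g+1).$$
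This is a linear combination of $b^{-1},\dots,b^{-(r-1)}$, which proves the first claim.

The $\gamma_j$ are the Lagrange coefficients for evaluation at $0$ from the points $1/b_j$. Thus $\sum_j\gamma_j=1$, and $\sum_j\gamma_jb_j^{-l}=0$ for $1\le l<q$. All runs on a node have the same steps and the same $T$, so
$$EY_i-w^*=\sum_j\gamma_jE\bar y_{i,j}^{(q)}.$$
The condition $n_i\ge n_0$ gives $T_0\ge t_1$ and $h_T^2\le C\nu/n_i$. Apply Lemma 4 with $r=q$, for which $\alpha=s$. ∎

### Proof of Lemma 6

For one run,
$$\bar u^{(1)}=-\frac1L\sum_{\tau=t_1+1}^TW_\tau X_{0,\tau},\qquad W_\tau=\eta_\tau\sum_{t=\max(\tau,T_0)}^T\ \prod_{j=\tau+1}^t(I-\eta_jH).$$
Let $\mu\ge1$ be an eigenvalue of $H$, and put $P_t=\prod_{j=\tau+1}^t(1-\eta_j\mu)\ge0$. Then
$$(t+a)P_t-(t+1+a)P_{t+1}=(a\mu-1)P_t.$$
Summing over $t\ge\tau$ gives $\eta_\tau\sum_{t\ge\tau}P_t\le a/(a\mu-1)$. Hence $W_\tau$, which commutes with $H$, satisfies $0\preceq W_\tau\preceq\frac a{a-1}H^{-1}$.

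The $X_{0,\tau}$ are independent and centered, with covariance $\Sigma/b$. Since $B(T+1)\ge n_i$,
$$E\|\bar u^{(1)}\|_H^2\le\Big(\frac a{a-1}\Big)^2\frac{T}{L^2}\,\frac{\operatorname{tr}(H^{-1}\Sigma)}b\le\Big(\frac a{a-1}\Big)^4\frac Bb\,\frac{\operatorname{tr}(H^{-1}\Sigma)}{n_i}.$$

The runs are independent, so it remains to bound $\sum_j\gamma_j^2B/b_j$. Put $j'=q-1-j$. Since $\prod_{l\ge1}(1-a^{-l})\ge\frac{a-2}{a-1}$,
$$|\gamma_j|=\prod_{l=1}^j\frac1{1-a^{-l}}\prod_{l=1}^{j'}\frac{a^{-l}}{1-a^{-l}}\le\Big(\frac{a-1}{a-2}\Big)^2a^{-j'(j'+1)/2}.$$
Also $B/b_j\le\frac a{a-1}a^{j'}$ and $\sum_{j'\ge0}a^{-j'^2}\le\frac a{a-1}$. Therefore
$$\sum_j\gamma_j^2\frac B{b_j}\le\Big(\frac{a-1}{a-2}\Big)^4\Big(\frac a{a-1}\Big)^2.$$
The total factor is $(\frac a{a-1})^2(\frac a{a-2})^4\le(\frac a{a-2})^6$. ∎

### Proof of Theorem 1

Put $\omega_i=n_i/N_m$ and $h=\sqrt{\nu/n_m}\le1$. Write
$$x=v_m-w^*=Ex+U+V,\qquad U=\sum_{i\le m}\omega_iU_i,\qquad V=\sum_{i\le m}\omega_i(Y_i-EY_i-U_i).$$
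Since $H\succeq I$, we have $\|y\|\le\|y\|_H\le\|Hy\|$ for every $y$, and $\operatorname{tr}(H^{-1}\Sigma)\le G^2=\nu$.

Lemma 5 gives $\|Ex\|_H\le Ch^s$. The nodes are independent, so Lemma 6 and Lemma 4 with $r=1$ give
$$E\|U\|_H^2\le\Big(\frac a{a-2}\Big)^6\frac{\operatorname{tr}(H^{-1}\Sigma)}{N_m},\qquad E\|V\|_H^2\le C\sum_{i\le m}\omega_i^2\Big(\frac\nu{n_i}\Big)^{s'}\le\frac{C\nu h^{2(s'-1)}}{N_m}.$$
By the Cauchy–Schwarz inequality,
$$E\|x\|_H^2\le E\|U\|_H^2+C\nu h^{s'-1}/N_m+Ch^{2s}.$$

Lemma 2 gives $|Y_i-EY_i|_3^2\le C\nu/n_i$. Lemma 1 then yields $|x|_3^2\le C(\nu/N_m+h^{2s})\le Ch^2$. Consequently,
$$E\|x\|^{1+s'}\le|x|_3^{1+s'}\le Ch^{s'-1}(\nu/N_m+h^{2s}).$$

Finally, $[\nabla c]_{s'}\le1$ implies
$$c(w^*+x)-c^*\le\tfrac12\|x\|_H^2+\|x\|^{1+s'}.$$
Take expectations and recall that $G^2/\lambda=\nu$ in these units. ∎

### Proof of Theorem 2

Let $\Psi$ be the inner minimum in (4), attained at the chosen $m$.

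Suppose $s>1$ and $n_m\ge n_0$. Theorem 1 bounds the error by $CG^2\Psi$. Since $n_1\ge\nu$, the index $1$ shows that $\Psi\le2/n_1$. Hence $\Psi\le2\Phi$.

Otherwise, $s=1$ or $n_m<n_0\le C\nu$. In either case $\Psi\ge(\nu/n_m)^{s-1}/n_m\ge1/(Cn_1)$, so $\Phi\ge1/(Cn_1)$. Lemma 2 bounds the error of $\bar w_{1,0}$ by $CG^2/n_1$. ∎

### Proof of Lemma 7

From here through the proof of Theorem 3, $\lambda=G=1$ and $\rho=\nu^{-1/2}\le1$. The constants $C$ depend only on $s$, and not on $\epsilon$.

On a line with unit speed, $\chi$ has the form $\sqrt{A^2+(t-t_0)^2}$ with $A\ge1$. Its derivatives of each positive order are therefore uniformly bounded. The function $\phi_\sigma$ is supported in the unit ball, and its derivatives of each order along such lines are bounded by a constant times $\|\sigma\|$, for any vector $\sigma$.

By polarization, the operator norms of the derivatives obey bounds of the same form, independently of $d$. Thus $\|\nabla\phi_\sigma\|\le C\|\sigma\|$, and for $0<\alpha\le s$,
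$$[\nabla\chi]_\alpha\le C,\qquad[\nabla\phi_\sigma]_\alpha\le C\|\sigma\|.$$

The definition of $\delta$ gives $\delta R^{-\alpha}\le\epsilon^2$ for $\alpha\le1$, and $\delta R^{-\alpha}\le\epsilon^2\rho^{1-\alpha}$ for $1\le\alpha\le s$. Therefore
$$[\nabla\ell]_\alpha=[\nabla\ell_z]_\alpha\le C\epsilon\max(1,\rho^{1-\alpha})\qquad(0<\alpha\le s).$$
For small $\epsilon$ this gives conditions 2 and 3 of Definition 2. Also $\|\nabla\ell_z\|\le\epsilon+C\delta+1/2\le1$.

Since $F(0)=0$, (6) gives $\|x_\theta\|\le1/4$, so the perturbation is supported in the unit ball. There $\epsilon\nabla^2\chi\succeq2^{-3/2}\epsilon I$, while the Hessian of the perturbation has norm at most $C\epsilon^2$. Thus $\ell_z$ is convex for small $\epsilon$.

On the ball $\|w-x_\theta\|<R/2$ we have $\nabla c(w)=F(w)-\theta-\delta\sigma$. The point $F^{-1}(\theta+\delta\sigma)$ is within $\delta<R/2$ of $x_\theta$, so it is the minimizer. ∎

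### Proof of Lemma 8

Given the observations and the seed, $\theta$ is Gaussian with covariance $I/(64d(n+1))$. Since $n+1\le2M$, its conditional density is at most $(128dM/(2\pi))^{d/2}$.

By (6), the event in question places $\theta$ in the ball of radius $2R$ around $F(w)$. This ball has volume at most $(2\pi\mathrm e/d)^{d/2}(2R)^d$. The probability is therefore at most $(512\,\mathrm e\,\epsilon^2)^{d/2}\le2^{-d}$. ∎

### Proof of Theorem 3

**Choice of scale.** The function $\beta(M)=\min(1/M,\nu^{s-1}/M^s)$ decreases continuously and strictly from $1$ to $0$ on $[1,\infty)$. Choose $M$ with $\beta(M)=\Phi/2$. The definition of $\delta$ gives
$$\epsilon^{2s+4}\beta(M)\le\delta^2\le\epsilon^6\beta(M).\tag{10}$$

Call node $i$ *fast* if $n_i>M$, and *slow* otherwise. Let $N_{\rm f}$ be the total workload of the fast nodes.

Suppose the fast nodes are $1,\dots,m$ with $m\ge1$. Then $\beta(n_m)<\Phi/2<1/n_m$, so $\beta(n_m)=\nu^{s-1}/n_m^s$. By (4), $1/N_m\ge\Phi-\beta(n_m)>\Phi/2$. Thus, whether or not there are fast nodes,
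$$N_{\rm f}\,\delta^2\le\epsilon^6.\tag{11}$$

**Slow nodes miss the perturbation.** Draw $\sigma$ uniformly. Independently, draw $\theta$ and all $N$ noise vectors $\zeta$ from $\mathcal N(0,I/(64d))$. The *true run* executes the algorithm with the losses (7). The *modified run* uses the same randomness, but answers a slow node's query $w$ with $F(w)-z$, omitting the perturbation.

In the modified run, each query of a slow node depends only on the seed and that node's vectors $z$. By Lemma 8, with probability at least $1-N2^{-d}$, none of these queries is within $R$ of $x_\theta$. On that event the two runs coincide, by induction over the queries.

**Fast nodes cannot measure it.** Consider the modified run, conditionally on $\theta$. Let $\sigma$ and $\sigma'$ differ in one coordinate, so that $\|\sigma-\sigma'\|=2/\sqrt d$.

The answers to slow nodes have the same law under both vectors. Given the past, an answer to a fast node is Gaussian with covariance $I/(64d)$. Because $\phi_\sigma$ is linear in $\sigma$, its two possible means differ by at most $C\delta/\sqrt d$.

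By the chain rule and (11), the Kullback–Leibler divergence between the two laws of the seed and all answers is at most $CN_{\rm f}\delta^2\le C\epsilon^6$. For small $\epsilon$ this is at most $1/8$. Pinsker's inequality then bounds the total variation distance by $1/4$.

Put $\hat\sigma=(F(v)-\theta)/\delta$. Any test between two equally likely laws at total variation distance at most $1/4$ errs with probability at least $3/8$. Averaging over $\theta$ and the other coordinates of $\sigma$, the modified run satisfies
$$P(\hat\sigma_j\sigma_j\le0)\ge3/8\qquad\text{for every }j.$$

**Return to the problem class.** Let $\mathcal E$ be the event that $\theta$ and all noise vectors have norm at most $1/4$. By Chernoff's bound, a chi-squared variable with $d$ degrees of freedom exceeds $4d$ with probability at most $(4\mathrm e^{-3})^{d/2}\le2^{-d}$. Hence $P(\mathcal E^c)\le(N+1)2^{-d}$. Since $(2N+1)2^{-d}<1/8$, the true run satisfies
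$$P\big(\mathcal E\cap\{\hat\sigma_j\sigma_j\le0\}\big)\ge1/4\qquad\text{for every }j.$$

Conditionally on $\mathcal E$, $\theta$ and $\sigma$, the noise vectors are independent, identically distributed, symmetric and bounded by $1/4$. The true run is then a run on a problem from Lemma 7. For that problem, strong convexity and (6) give
$$c(v)-c^*\ge\frac12\|v-w^*\|^2\ge\frac{\delta^2}8\|\hat\sigma-\sigma\|^2\ge\frac{\delta^2}{8d}\sum_{j=1}^d\mathbf 1\{\hat\sigma_j\sigma_j\le0\}.$$
The expected error given $\mathcal E$ is therefore at least $\delta^2/32$, and some fixed pair $(\theta,\sigma)$ has at least this expected error. By (10), the theorem holds with $\kappa_s=\epsilon^{2s+4}/64$. ∎

### Proof of Deduction 1

Put $x=\eta\lambda$ and $n=n_1$. Since $S\le k$ and $\|\nabla c\|_{\rm Lip}\ge\lambda$, the bound (3) is at least
$$\frac{2G^2}\lambda\big((1-x)^{2n}+x\big).$$
If $x\ge(\log n)/(8n)$, the claim follows. Otherwise $x\le1/2$, and $(1-x)^{2n}\ge\mathrm e^{-4nx}\ge n^{-1/2}\ge(\log n)/(8n)$. ∎

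### Proof of Deduction 2

Choose $M$ with $M/N^{1/s}\to\infty$ and $kM/N\to0$. The nodes with $n_i<M$ hold $o(N)$ samples in total. Cutting off just before them shows that the inner minimum in (4) is at most $(1+o(1))/N$.

The chosen index $m$ therefore satisfies $N_m/N\to1$ and $n_m^{-s}=o(1/N)$. In particular $n_m\to\infty$, and Theorem 1 gives the first claim.

For equal workloads, $N\Phi=\min(k,\,1+\nu^{s-1}k^s/N^{s-1})$. Under the second hypothesis this tends to infinity, and Theorem 3 applies. ∎

### Proof of Deduction 3

Take $\lambda=G=1$, and let $n$ be the common workload. Repeat the proof of Theorem 3 with $M=n$, so that there are no fast nodes.

In the modified run, answer every evaluation using (7) without its perturbation. All query points are still functions of the seed and the node's own vectors $z$, so Lemma 8 applies. The exceptional probability becomes $(Q+N+1)2^{-d}<1/8$. This gives the lower bound $\epsilon^{2s+4}\beta(n)/32$.

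Next, let $\ell_z(w)$ be $z$ times the first coordinate of $w$, where $z\in\{-1,1\}$ has mean $\pm1/(8\sqrt N)$. Both problems are in the class, and their minimizers are $1/(4\sqrt N)$ apart. The two laws of all $N$ samples have divergence at most $1/8$. The same testing bound gives error at least $1/(CN)$ on one of them.

Since $\Phi\le1/N+\beta(n)$, the larger of the two bounds proves the claim, after decreasing $\kappa_s$ if necessary. ∎
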